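\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\mn}{\underline{\nu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\Fit}{Fit}

\title{Phylogenetic mixtures:\\ Optimal sequence length and optimal separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

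\begin{document}
\maketitle

\begin{abstract}
Different sites of a molecular alignment often evolve on different trees. Mossel and Roch showed that a mixture of a fixed number of large, independently labeled trees can be reconstructed from polynomially many sites.

We show that logarithmically many sites suffice when branch lengths are discretized and below the Kesten--Stigum threshold, even if the trees are almost identical. For any time-reversible model, every mixture of $n$-leaf trees that have frequencies at least $\mn$ and are pairwise $C\ln(1/\mn)$ rearrangements apart is recovered exactly from $O(\mn^{-1}\ln(n/\mn))$ sites, in polynomial time for fixed $\mn$. The separation is optimal up to a constant, and so is the sequence length when $\mn\ge1/n$. For arbitrary bounded branch lengths, we show that in the setting of Mossel and Roch mixing costs only a constant factor in sequence length.
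\end{abstract}

\section{Introduction}

Evolutionary trees are inferred from alignments, which have one row for each of $n$ species and one column, or \emph{site}, for each of $k$ molecular positions. The standard model \cite{SS03} treats the sites as independent runs of a Markov process on a tree. It has three ingredients, defined precisely in Section~\ref{sec:defs}:
\begin{itemize}
\item \emph{Topology.} A binary tree whose leaves are the species.
\item \emph{Branch lengths.} An amount of evolution on each edge, which we take in a fixed interval $[f,g]$.
\item \emph{Rate matrix.} A reversible generator $Q$ that governs substitutions along the edges.
\end{itemize}
For a single tree, much is known about the number of sites needed to recover the topology. Polynomially many in $n$ always suffice \cite{ESSW99}. If $g$ is below the Kesten--Stigum threshold $g^*=\ln\sqrt2$ and the branch lengths lie on a grid, the right order is $\ln n$ \cite{Mos04,DMR11,Roc10}.

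Recombination, lineage sorting and rate variation cause the tree to change from one site to another. This leads to a harder question:
\begin{itemize}
\item \emph{Mixed reconstruction problem.} Each site evolves on one of $\Theta$ unknown trees, chosen at random and not revealed. Recover all the trees.
\end{itemize}
Mossel and Roch \cite{MR12} solved this problem with polynomially many sites when $\Theta$ is fixed and the leaves of the trees are labeled independently at random. Such trees are of order $n$ rearrangements apart. They left open the case of similar trees, which is the one met in biology.

Here we determine, up to constants, both the sequence length and the separation that the problem requires in the discretized Kesten--Stigum regime. Suppose that each tree has frequency at least $\mn$. We show that $O(\mn^{-1}\ln(n/\mn))$ sites suffice whenever the trees are pairwise $C\ln(1/\mn)$ rearrangements apart. The separation does not grow with $n$, and the rearrangements may lie arbitrarily deep in the trees. The number of trees is unknown and may grow with $n$. For $\mn\ge1/n$, as many sites would be needed even if the origin of each site were revealed. If $C$ is replaced by a small constant, no number of sites is enough.

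A second result covers all bounded branch lengths. It shows that $O(\ln n)$ sites suffice to learn a rule that assigns sites to their trees, provided that the trees differ at enough places near the leaves. In the setting of \cite{MR12}, every method for a single tree therefore extends to mixtures with a constant factor more data.

\subsection{Related work}

Without further hypotheses, mixtures do not determine their trees \cite{SSH94,MS07,SV07,MMS08}. Algebraic methods establish identifiability for generic parameters in several families, among them two-tree group-based mixtures \cite{APRS11} and mixtures of large trees with a common substructure \cite{RS12,KS25}. These results do not bound the sequence length. Spectral algorithms give finite-sample guarantees for mixtures of graphical models in which only the component label is hidden \cite{AHHK12}. In a phylogeny all internal vertices are hidden as well.

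The closest reconstruction results are \cite{MR12} and its companion \cite{MR13} on rate variation along one topology. Both use polynomially many sites. They classify a site by averaging over pairs of nearby leaves, an idea that goes back to Steel and Sz\'ekely \cite{SS06}. Section~\ref{sec:cluster} uses a statistic of this kind and, like \cite{MR12}, finds it through covariances between pairs.

Logarithmic sequence length for a single tree was conjectured by Steel and established in \cite{Mos04,DMR11,MHR13} for symmetric models and in \cite{Roc10} for time-reversible ones. The grid assumption comes from \cite{DMR11}. We use the linear ancestral estimators of \cite{EKPS00,MP03}, as does \cite{Roc10}.

Our largest technical debt is to Roch and Sly \cite{RS17}. For symmetric models, they showed that the error in testing one tree against another decays exponentially in a rearrangement distance. They combined this with a union bound graded by distance to analyze maximum likelihood for a single tree. Theorem~\ref{thm:distance} below is a version of their estimate for all time-reversible models. Our proof keeps their plan: match subtrees from the leaves up, treat overlaps separately, and sparsify the resulting tests. It carries out these steps differently and does not use symmetry.

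Running an estimator on all small subsamples to obtain candidates is a standard device in learning mixtures; see, for example, \cite{ABHLMP20}. Our separation threshold has an analogue for spherical Gaussians, due to Regev and Vijayaraghavan \cite{RV17}.

\section{Definitions and results}

\subsection{Basic definitions}\label{sec:defs}

\subsubsection*{Phylogenies}
Let $X=[n]$ with $n\ge4$.

\begin{definition}[Phylogeny]
A \emph{phylogeny} is a tree with leaf set $X$, internal degrees three and positive edge lengths. For $0<f\le g$, the class $\Y_{f,g}$ consists of the phylogenies with all edge lengths in $[f,g]$. For $0<\Delta\le f$, the subclass $\Y_{f,g,\Delta}$ consists of those whose edge lengths are multiples of $\Delta$.
\end{definition}

We regard a phylogeny $T$ as a metric space in which each edge is a segment. The metric is $d_T$ and the path from $u$ to $v$ is $[u,v]$. For trees $T,T'$ we abbreviate the metrics to $d,d'$. For $B\subseteq X$, let $T[B]$ be the subtree spanned by $B$. If $d=d'$ on $B$, there is a unique label-preserving isometry from $T[B]$ to $T'[B]$ \cite[Chapter 7]{SS03}.

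\begin{definition}[Agreement distance]
An \emph{agreement partition} for $T,T'$ is a partition of $X$ into blocks $B$ such that $d=d'$ on each block, the subtrees $T[B]$ are pairwise disjoint, and the subtrees $T'[B]$ are pairwise disjoint. The distance $\rho(T,T')$ is the least number of blocks in such a partition, minus one.
\end{definition}

If only the topologies of the blocks are required to agree, one obtains the number of tree bisection and reconnection (TBR) moves between $T$ and $T'$ \cite{AS01}. So $\rho$ is at least the TBR distance. It also registers changes of branch length.

\subsubsection*{GTR model}

\begin{definition}[GTR model]
Let $Q$ be an $r\times r$ rate matrix, $r\ge2$, with positive off-diagonal entries, reversible with respect to $\pi$ and scaled so that its second largest eigenvalue is $-1$. Give one vertex of $T$ a state with law $\pi$, and propagate it outward, using the transition matrix $e^{wQ}$ on an edge of length $w$. The state at $u$ is denoted by $s_u$, and the law of the leaf states $s_X$ by $P_T$.
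\end{definition}

The law of the process does not depend on the starting vertex. Fix $z$ with $Qz=-z$ and $\sum_x\pi_xz(x)^2=1$, and put $\sigma_u=z(s_u)$. Since $\E[\sigma_v\mid s_u]=e^{-d(u,v)}\sigma_u$, we have
\begin{equation}\label{eq:corr}
\E[\sigma_u\sigma_v]=e^{-d(u,v)}.
\end{equation}

\subsubsection*{Mixed model}

\begin{definition}[Mixture]
A \emph{mixture} consists of phylogenies $\TT=\{T_1,\dots,T_\Theta\}$ and a probability vector $(\nu_\theta)$. Its sites $s^1,s^2,\dots$ are independent. Site $i$ has a hidden label $N_i$ with law $\nu$, and given $N_i=\theta$ it has law $P_{T_\theta}$. In a given sample, $K_\theta$ is the set of sites with label $\theta$.
\end{definition}

Following \cite{MR12}, a law on mixtures is \emph{permutation-invariant} if it is unchanged when any permutation is applied to the leaf labels of any one component.

\subsubsection*{Some notation}
Constants may depend on $Q,f,g,\Delta$. They never depend on $n$, and they depend on $\mn$ only where $\mn$ is said to be fixed. Algorithms know $Q,f,g,\Delta$ and $\mn$, but not $\Theta$. Running times count real arithmetic operations.

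\subsection{Main results}

The first assumption is that of \cite{MR12}. The second is the usual one in work on logarithmic sequence length \cite{DMR11,Roc10,RS17}.

\begin{assumption}\label{as:basic}
For all $\theta$, $T_\theta\in\Y_{f,g}$ and $\nu_\theta\ge\mn$, where $0<\mn\le1/2$. In particular $\Theta\le1/\mn$.
\end{assumption}

\begin{assumption}\label{as:ks}
We have $g<g^*=\ln\sqrt2$, and $T_\theta\in\Y_{f,g,\Delta}$ for all $\theta$.
\end{assumption}

\subsubsection*{Tree reconstruction}

\begin{theorem}[Tree reconstruction]\label{thm:main}
Fix $Q$ and $0<\Delta\le f\le g<g^*$. There are a constant $C$ and an algorithm with the following property, for all $n$ and $\mn$. Suppose that a mixture satisfies Assumptions~\ref{as:basic} and~\ref{as:ks} and that
\begin{equation}\label{eq:sep}
\rho(T_\theta,T_{\theta'})\ge C\ln(1/\mn)\qquad\text{for all }\theta\ne\theta'.
\end{equation}
Then, given
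\[
k\ge\frac{C}{\mn}\ln\frac n{\mn}
\]
sites, the algorithm outputs $\{T_1,\dots,T_\Theta\}$, including branch lengths, with probability at least $1-1/n$. For fixed $\mn$ it runs in time polynomial in $n$.
\end{theorem}

In particular, two mixtures that satisfy these hypotheses and have the same site distribution have the same trees. No genericity condition is involved.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $Q$ and $f,g,\Delta$ such that $[f,g]$ contains a multiple of $\Delta$. There is $c>0$ such that the following hold for mixtures of trees in $\Y_{f,g,\Delta}$ with frequencies at least $\mn$.
\begin{enumerate}
\item[(1)] If $\mn\le c$ and $n\ge\log_2(1/\mn)$, there are two mixtures with the same site distribution and different sets of topologies, each satisfying \eqref{eq:sep} with $c$ in place of $C$.
\item[(2)] Fix any $C$, let $n$ be large, and let $1/n\le\mn\le1/2$. A method that recovers the topologies of every mixture satisfying \eqref{eq:sep} with probability at least $1/2$ needs $k\ge c\,\mn^{-1}\ln(n/\mn)$ sites.
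\end{enumerate}
\end{theorem}

\begin{remark}
The threshold $g^*$ cannot be raised in general. In the two-state symmetric model with $g>g^*$, a single tree can already require polynomially many sites \cite{Mos04}.
\end{remark}

\subsubsection*{Tree distance}
The main estimate behind Theorem~\ref{thm:main} concerns the Hellinger affinity
\[
\Aff(T,T')=\sum_{s\in[r]^X}\sqrt{P_T(s)P_{T'}(s)}.
\]

\begin{theorem}[Tree distance]\label{thm:distance}
Let $g<g^*$. There is $c_0\in(0,1]$ such that $\Aff(T,T')\le e^{-c_0\rho(T,T')}$ for all $T,T'\in\Y_{f,g,\Delta}$. Consequently $\|P_T-P_{T'}\|_{\rm TV}\ge1-e^{-c_0\rho(T,T')}$.
\end{theorem}

\subsubsection*{Arbitrary branch lengths}
We now drop Assumption~\ref{as:ks}. A pair of leaves $\{a,b\}$ is \emph{$\delta$-discordant} for $T,T'$ if $|e^{-d(a,b)}-e^{-d'(a,b)}|\ge\delta$.

\begin{theorem}[Site clustering]\label{thm:cluster}
Fix $Q$, $0<f\le g<\infty$, $\mn$ and $\delta\in(0,1)$. There are $C,c>0$ such that the following holds. Suppose that a mixture satisfies Assumption~\ref{as:basic} and that every two components have at least $m\ge C$ pairs that are $\delta$-discordant. Given $m$ and $\lceil C\ln n\rceil$ sites, one can compute a classification rule $\Gamma$ on $[r]^X$ in time $O(n^5)$. With probability at least $1-1/n$ it has $\Theta$ classes, which can be numbered so that
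\[
P_{T_\theta}(\Gamma\ne\theta)\le e^{-cm}\qquad\text{for all }\theta.
\]
\end{theorem}

\begin{corollary}[Reduction to a single tree]\label{cor:reduction}
Fix $Q$, $0<f\le g<\infty$ and $\mn$. There are Borel sets $A_n$ of mixtures satisfying Assumption~\ref{as:basic} with the following properties.
\begin{enumerate}
\item[(1)] Every permutation-invariant law on mixtures satisfying Assumption~\ref{as:basic} gives $A_n$ probability $1-O(1/n)$.
\item[(2)] Suppose that an algorithm recovers the topology of each tree in a class $\Y\subseteq\Y_{f,g}$ from $k_0\le n^{O(1)}$ unmixed sites, with failure probability at most $\gamma$. Then the topologies of any mixture in $A_n$ with components in $\Y$ can be recovered from $2k_0/\mn+O(\ln n)$ sites, with failure probability at most $\Theta\gamma+O(1/n)$. This takes $\Theta$ calls to the algorithm and polynomial additional time.
\end{enumerate}
\end{corollary}

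With the algorithm of \cite{ESSW99}, the corollary gives the reconstruction theorem of \cite{MR12}. Under Assumption~\ref{as:ks} it gives $k=O(\ln n)$, with a running time whose exponent does not depend on $\mn$.

\subsection{Proof overview}

\subsubsection*{Distinguishing two trees}
Suppose that $\rho(T,T')$ is large. We find proportionally many \emph{witnesses}, which are pairs of subtrees that occur in both trees but in different relative positions. Each witness gives a statistic, the product of two ancestral estimators, whose means under $T$ and $T'$ differ by a constant. To make these statistics independent, we cut both trees into Voronoi cells around the witnesses and condition on the cell boundaries. In a tree, a typical cell has a bounded number of boundary points. They lie far from the center of the cell, so neither the cutting nor the conditioning destroys the difference of means. This proves Theorem~\ref{thm:distance}.

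\subsubsection*{High-level construction}
The algorithm of Theorem~\ref{thm:main} has two steps, run on separate sites.
\begin{description}
\item[Step 1.] Apply a single-tree algorithm to every subset of sites of logarithmic size. This gives a list that contains all the true trees (Lemma~\ref{lem:list}).
\item[Step 2.] Among the well-separated subsets of the list, maximize a penalized likelihood in which each site uses the tree that fits it best (Lemma~\ref{lem:select}).
\end{description}
The difficulty is that a false tree can profit from sites of every component. We show that a false tree at distance $j$ from the truth gains only $O(j\ln(n/\mn))$ from distant components. Substituting it for the nearby true tree loses at least a constant times $j\mn k$. The sequence length in Theorem~\ref{thm:main} is what makes the loss exceed the gain.

\subsubsection*{Clustering statistic}
For Theorem~\ref{thm:cluster}, the same cells show that an average over \emph{any} large set of disjoint leaf pairs is concentrated under \emph{every} tree. If such an average varies substantially from site to site, it must separate some of the components. We find one that does, split the sites, and recurse.

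\section{Main lemmas}

\subsection{Useful lemmas}

The following bounds are standard \cite{BLM13}.

\begin{lemma}[Hoeffding and Chernoff bounds]\label{lem:hoeffding}
If $Y$ takes values in an interval of length $2H$, then $\E e^{\zeta(Y-\E Y)}\le e^{\zeta^2H^2/2}$ for all real $\zeta$. An average of $m$ independent such variables differs from its mean by $\eps$ or more with probability at most $2e^{-m\eps^2/(2H^2)}$. In a sample of $k$ sites under Assumption~\ref{as:basic}, $\P(|K_\theta|<\mn k/2)\le e^{-\mn k/8}$.
\end{lemma}

\subsection{Mixing}\label{sec:mixing}

In this subsection the process runs on any tree with degrees at most three and edge lengths in $[f,g]$. The entries of the transition matrices are bounded below. Hence there is $\kappa\in(0,1)$ such that each state of a vertex has probability at least $\kappa$ given all the other states. It follows that, for every vertex set $W$ and configuration $y$,
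\begin{equation}\label{eq:energy}
\P(s_W=y)\ge\kappa^{|W|}.
\end{equation}

\begin{lemma}[Cells]\label{lem:cells}
Let $Z_1,\dots,Z_m$ be sets of one or two vertices, at pairwise distance at least $2R+2g$. There is a partition of the vertices into sets $V_j\supseteq Z_j$ with the following properties, where $\partial_j$ is the set of vertices of $V_j$ with a neighbor outside $V_j$ and $\partial=\bigcup_j\partial_j$.
\begin{enumerate}
\item[(1)] $\sum_j|\partial_j|\le4m$, and every vertex of $\partial_j$ is at distance at least $R$ from $Z_j$.
\item[(2)] Given $s_\partial$, the configurations $s_{V_j}$ are independent, and $s_{V_j}$ has its conditional law given $s_{\partial_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assign each vertex to its nearest point of $\bigcup_jZ_j$, breaking ties by a fixed order. This splits the tree into at most $2m$ connected parts, with fewer than $2m$ edges between parts. Let $V_j$ be the union of the parts of the points of $Z_j$. The bound on $\sum_j|\partial_j|$ follows. If $u\in\partial_j$ is adjacent to $v\in V_i$ with $i\ne j$, then $d(v,Z_i)\le d(v,Z_j)\le d(u,Z_j)+g$. Therefore
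\[
2R+2g\le d(Z_j,Z_i)\le2d(u,Z_j)+2g.
\]
Part (2) is the Markov property, since $\partial_j$ separates $V_j\setminus\partial_j$ from the complement of $V_j$.
\end{proof}

\begin{lemma}[Distant conditioning]\label{lem:distant}
For all $\eps>0$ and $L,t,H\ge0$ there is $R$ with the following property. Let $Z$ have at most two vertices, and let $\partial$ have at most $L$ vertices, all at distance at least $R$ from $Z$. Let $G$ be a function of the states within distance $t$ of $Z$, with $|G|\le H$. Then every function $F$ of the states satisfies
\[
\bigl|\E[F\mid s_\partial]-\E F\bigr|\le2\kappa^{-L}\,\E|F-G|+\eps .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:energy}, conditioning on $s_\partial$ multiplies $\E|F-G|$ by at most $\kappa^{-L}$. Also
\[
|\E[G\mid s_\partial=y]-\E G|\le\kappa^{-L}\,|\Cov(G,\mathbf 1\{s_\partial=y\})|.
\]
It remains to show that this covariance tends to zero uniformly as $R\to\infty$.

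Let $W$ be the set of vertices within distance $t$ of $Z$. Then $|W|+L\le N$ for some $N=N(f,t,L)$. Split the subtree spanned by $W\cup\partial$ at its branch points and at the vertices of $W\cup\partial$. This gives at most $2N$ paths. Call a path long if its length is at least $(R-t)/(2N)$. On each long path, replace the transition matrix by the matrix with all rows equal to $\pi$. Since $e^{wQ}$ converges to this matrix as $w\to\infty$, the law of $(s_W,s_\partial)$ changes in total variation by an amount that tends to zero uniformly. Every path from $W$ to $\partial$ contains a long path, so $s_W$ and $s_\partial$ are independent after the replacement.
\end{proof}

\subsection{Combinatorial properties}\label{sec:comb}

Here and in Section~\ref{sec:anc} all phylogenies lie in $\Y_{f,g,\Delta}$. A \emph{grid point} is a point whose distances to the leaves are multiples of $\Delta$. The grid points are the vertices of the \emph{grid tree}, whose edges have length $\Delta$. Running the process on the grid tree does not change $P_T$, and Section~\ref{sec:mixing} applies to it with $\Delta$ in place of $f$.

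\begin{lemma}[Agreement distance]\label{lem:rho}
The function $\rho$ is a metric. There is $C_0$ such that, for all $D\ge1$, a $\rho$-ball of radius $D$ in $\Y_{f,g,\Delta}$ has at most $n^{C_0D}$ elements.
\end{lemma}

\begin{proof}
Clearly $\rho$ is symmetric and vanishes exactly when the trees are equal. Any $p$ disjoint subtrees of a tree can be enlarged to a partition of its vertices into $p$ connected sets. Hence an agreement partition with $p$ blocks is induced by deleting $p-1$ edges, in either of the two trees.

Take agreement partitions for $(T,T')$ and $(T',T'')$, with $p$ and $p'$ blocks. Their common refinement is induced by deleting at most $p+p'-2$ edges of $T'$. So it has at most $p+p'-1$ blocks, and these span disjoint subtrees of $T'$. They also span disjoint subtrees of $T$. For two of them in different blocks of the first partition this is immediate, and for two in the same block $B$ it follows from the isometry $T[B]\to T'[B]$. The same holds in $T''$. This proves the triangle inequality.

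Now fix $T$ and count the trees $T'$ that admit an agreement partition with $p$ blocks. There are at most $(2n)^{p-1}$ choices for the partition, and it determines the metric trees $T'[B]$. Contract each $T'[B]$ to a point. In the resulting tree all other vertices have degree three, so there are at most $p$ of them and at most $2p$ edges. Each of these edges is specified by its length and its two ends, and an end is one of the other vertices or a grid point of some $T'[B]$. This leaves $O(n^2)$ choices per edge and $n^{O(p)}$ choices in all. Sum over $p\le D+1$.
\end{proof}

Halving $\Delta$ only enlarges $\Y_{f,g,\Delta}$. In proving Theorems~\ref{thm:main} and~\ref{thm:distance} we may therefore assume that $\Delta\le f/2$. A phylogeny can then be rooted at a grid point inside an edge. It becomes a rooted binary tree with edge lengths in $\Delta\mathbb Z\cap(0,g]$.

\begin{definition}[Thick sets, anchors and sides]
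A nonempty set $B\subseteq X$ is \emph{thick} if every path of length $s$ in $T[B]$ has at least $s/g-3$ branch points of $T[B]$ in its interior. If $|B|\ge2$, an \emph{anchor} of $B$ is a grid point $x\in T[B]$ that is not a leaf, and its \emph{sides} are the leaf sets of the two or three components of $T[B]\setminus\{x\}$. If $B=\{a\}$, its anchor is $a$ and its only side is $B$.
\end{definition}

These notions are preserved by label-preserving isometries. For disjoint sets $B,\tilde B$ with anchors $x,y$, define the \emph{excess}
\[
\ex(a,b)=d(a,b)-d(x,a)-d(y,b),\qquad a\in B,\ b\in\tilde B.
\]
Put $\delta_0=e^{-4g}(1-e^{-\Delta})$.

\begin{lemma}[Gluing]\label{lem:glue}
We have $\ex\le d(x,y)$ on $B\times\tilde B$. If $x\ne y$, equality holds on $A\times\tilde A$ for some sides $A$ of $x$ and $\tilde A$ of $y$. Moreover, let $\ell\in\Delta\mathbb Z\cap(0,4g]$ and suppose that $\ex$ is not identically $\ell$. Then there are sides $A,\tilde A$ and a sign such that
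\[
\pm\bigl(e^{-\ex(a,b)}-e^{-\ell}\bigr)\ge\delta_0\qquad\text{for all }a\in A,\ b\in\tilde A.
\]
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. Suppose that $x\ne y$. Call a side \emph{facing} if the paths from its anchor to its leaves begin with a segment of $[x,y]$. Each anchor has a side that is not facing, and $\ex=d(x,y)$ on a product of two such sides. If $a$ or $b$ is in a facing side, the walk from $a$ to $b$ through $x$ and $y$ backtracks along a grid edge, so $\ex(a,b)\le d(x,y)-2\Delta$.

If $d(x,y)<\ell$, any two sides have $\ex\le\ell-\Delta$. If $d(x,y)>\ell$, two sides that are not facing have $\ex\ge\ell+\Delta$. If $d(x,y)=\ell$, some side is facing, since otherwise $\ex\equiv\ell$. Pairing it with any side of the other anchor gives $\ex\le\ell-2\Delta$. In each case the claim follows from $\ell\le4g$.
\end{proof}

\begin{definition}[Witness]
Let $B,\tilde B$ be disjoint thick sets, on each of which $d=d'$. Let $x,y$ be anchors in $T$, with images $x',y'$ in $T'$, and let $\ex'$ be the excess in $T'$. Two sides $A,\tilde A$ form a \emph{witness} if, for one choice of sign,
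\begin{equation}\label{eq:witness}
\pm\bigl(e^{-\ex(a,b)}-e^{-\ex'(a,b)}\bigr)\ge\delta_0\qquad\text{for all }a\in A,\ b\in\tilde A.
\end{equation}
The \emph{base} of the witness is $\{x,y\}$ in $T$ and $\{x',y'\}$ in $T'$.
\end{definition}

\begin{lemma}[Many witnesses]\label{lem:witness}
There are at least $\rho(T,T')/19$ witnesses whose bases are pairwise disjoint in $T$ and pairwise disjoint in $T'$.
\end{lemma}

\begin{proof}
We may assume that $T\ne T'$.

\emph{Blocks.} Root $T$ as above. Working up from the leaves of this binary tree, we declare each vertex $u$ open or closed and give it a set $B_u$ on which $d=d'$. A leaf $a$ is open, with $B_a=\{a\}$. Let $u$ have children $v,w$. Call $u$ a \emph{junction} if the subtrees rooted at $v$ and at $w$ both contain a closed vertex. Call $u$ a \emph{conflict} if it is not a junction and $d\ne d'$ somewhere on $B_v\cup B_w$. In these two cases $u$ is closed, $B_u=\emptyset$, and the nonempty sets among $B_v,B_w$ become blocks. Otherwise $u$ is open and $B_u=B_v\cup B_w$. The set at the root, if nonempty, is the last block.

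The blocks partition $X$. They span disjoint subtrees of $T$, because they lie in different components of $T$ minus the closed vertices. Let $q$ be the number of conflicts. Since $T\ne T'$, we have $q\ge1$. In the ancestral order on closed vertices, every minimal element is a conflict and every junction has at least two immediate descendants. So there are fewer than $q$ junctions, and at most $2(2q-1)+1\le4q$ blocks.

The last common ancestor of two incomparable closed vertices is closed. Hence an open vertex $v$ has at most one maximal closed descendant $h$, and $B_v$ consists of the leaves below $v$ that are not below $h$. Two facts follow. First, the highest point of $T[B_v]$, its \emph{top}, is $v$ or a child of $v$, and is an anchor. Second, every internal vertex of $T$ in $T[B_v]$ is a branch point of $T[B_v]$, except for the top and the parent of $h$. A path of length $s$ has at least $s/g-1$ vertices in its interior, so every block is thick.

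\emph{Overlaps.} Let $O$ be the set of grid points of $T'$ that lie in $T'[B]$ for at least two blocks $B$. It contains no leaf. For each block whose span meets $O$, consider the components of $T'[B]-O$ in the grid tree. There is at least one. All these components are pairwise disjoint, and each contains a neighbor of $O$. So there are at most $3|O|$ of them in total, and at most $3|O|$ blocks have spans that meet $O$.

Split the blocks according to these components. The new blocks span disjoint subtrees of $T'$, and also of $T$, by the isometries $T[B]\to T'[B]$. They form an agreement partition, so
\begin{equation}\label{eq:count}
\rho(T,T')\le4q+3|O|.
\end{equation}
From now on, ``block'' again refers to the original blocks.

\emph{Witnesses from overlaps.} Let $o\in O$ lie in $T'[B]$ and $T'[\tilde B]$, and let $x\in T[B]$ and $y\in T[\tilde B]$ be its preimages. These are distinct anchors with $x'=y'=o$. By Lemma~\ref{lem:glue}, $\ex'\le0$ everywhere, while $\ex=d(x,y)\ge\Delta$ on some product of sides. This is a witness. A point of $T$ lies in the span of at most one block, so it has at most one image in $T'$. Thus different points $o$ give disjoint bases in both trees, and we obtain $|O|$ witnesses.

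\emph{Witnesses from conflicts.} At a conflict, $B_v$ and $B_w$ are both blocks. Take their tops $x,y$ as anchors. Then $\ex\equiv\ell$, where $\ell=d(x,y)\in(0,4g]$. The metrics agree on each block but not on the union, so $\ex'\not\equiv\ell$. Lemma~\ref{lem:glue}, applied in $T'$, gives a witness. Each block belongs to at most one conflict. Hence at least $q-3|O|$ conflicts involve only blocks whose spans avoid $O$, and their bases are disjoint in both trees.

The larger of the two families has size $m\ge\max(|O|,q-3|O|)$. Then $|O|\le m$ and $q\le4m$, so \eqref{eq:count} gives $\rho(T,T')\le19m$.
\end{proof}

\subsection{Ancestral estimators}\label{sec:anc}

Let $A$ be a side of an anchor $x$ of a thick set $B$. For $a\in A$ put $\psi(a)=2^{-j}$, where $j$ is the number of branch points of $T[B]$ in the interior of $[x,a]$. This is a probability measure on $A$, obtained by splitting a unit flow equally at each branch point. By thickness, every point $u$ of $T$ satisfies
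\begin{equation}\label{eq:spread}
\psi\{a:u\in[x,a]\}\le8\cdot2^{-d(x,u)/g}.
\end{equation}
For a subset $A^\circ\subseteq A$ define
\[
\phi=\sum_{a\in A^\circ}\psi(a)e^{d(x,a)}\sigma_a .
\]
Define $\tilde\psi$ and $\tilde\phi$ in the same way from a disjoint thick set with anchor $y$, side $\tilde A$ and subset $\tilde A^\circ$. We call $Y=\phi\tilde\phi$ the \emph{statistic of $(A^\circ,\tilde A^\circ)$}. By \eqref{eq:corr},
\begin{equation}\label{eq:mean}
\E Y=\sum_{a\in A^\circ}\sum_{b\in\tilde A^\circ}\psi(a)\tilde\psi(b)e^{-\ex(a,b)}.
\end{equation}
Write $[Y]_H=\max(-H,\min(Y,H))$.

\begin{lemma}[Local approximation]\label{lem:local}
Let $g<g^*$. For every $\eps>0$ there are $t$ and $H$ such that the following holds for every statistic $Y$ as above. There is a function $G$ of the states at grid points within distance $t$ of $\{x,y\}$ with
\[
|G|\le H,\qquad\E\bigl|[Y]_H-G\bigr|\le\eps,\qquad\bigl|\E[Y]_H-\E Y\bigr|\le2\eps.
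\]
\end{lemma}

\begin{proof}
Put $\xi_u=e^{d(x,u)}\sigma_u$, and let $(u|v)$ be the length of $[x,u]\cap[x,v]$. By \eqref{eq:corr}, $\E[\xi_u\xi_v]=e^{2(u|v)}$. For a multiple $t\ge0$ of $\Delta$, let $a_t$ be the point of $[x,a]$ at distance $\min(t,d(x,a))$ from $x$, and put $\phi_t=\sum_{a\in A^\circ}\psi(a)\xi_{a_t}$. Each of $(a_t|b)$, $(a|b_t)$ and $(a_t|b_t)$ equals $\min((a|b),t)$. Hence, using \eqref{eq:spread},
\[
\E(\phi-\phi_t)^2=\sum_{a,b\in A^\circ}\psi(a)\psi(b)\bigl(e^{2(a|b)}-e^{2\min((a|b),t)}\bigr)
\le8\sum_{h\in\Delta\mathbb Z,\ h>t}e^{2h}2^{-h/g}.
\]
The series converges because $g<\frac12\ln2$. So $\|\phi-\phi_t\|_2\to0$ uniformly. Since $\|\phi_0\|_2\le1$, the norms $\|\phi\|_2$ and $\|\phi_t\|_2$ are uniformly bounded. The same holds for $\tilde\phi$.

Take $G=\phi_t\tilde\phi_t$ and $H=e^{2t}\|z\|_\infty^2$. Then $|G|\le H$, and the Cauchy--Schwarz inequality gives $\E|Y-G|\le\eps$ for large $t$. Truncation is $1$-Lipschitz and fixes $G$, which gives the two remaining bounds.
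\end{proof}

\subsection{Large-tree concentration}

We first combine the witnesses into a single test.

\begin{lemma}[A test from witnesses]\label{lem:test}
Let $g<g^*$. There is $c_0\in(0,1]$ such that, for all $T,T'\in\Y_{f,g,\Delta}$, some function $S$ of the leaf states satisfies
\[
\E_Te^{-S}\le e^{-c_0\rho(T,T')}\qquad\text{and}\qquad\E_{T'}e^{S}\le e^{-c_0\rho(T,T')}.
\]
\end{lemma}

\begin{proof}
We work in the two grid trees. Define $\eps_1$ by $(2\kappa^{-16}+2)\eps_1=\delta_0/32$, and take $t,H$ from Lemma~\ref{lem:local} with $\eps=\eps_1$. Then take $R$ from Lemma~\ref{lem:distant} with $\eps=\delta_0/32$ and $L=16$, large enough that also $128\cdot2^{-R/g}\le1/2$.

The witnesses of Lemma~\ref{lem:witness} have disjoint bases, and a ball of radius $2R+2g$ contains a bounded number of grid points. So we can greedily select $m\ge c\rho(T,T')$ of them whose bases are pairwise at distance at least $2R+2g$ in both trees. Apply Lemma~\ref{lem:cells} to these bases, obtaining $V_j,\partial_j$ in $T$ and $V_j',\partial_j'$ in $T'$. At least $m/2$ indices satisfy $|\partial_j|+|\partial_j'|\le16$. Call them good.

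Let $j$ be good, with sides $A,\tilde A$. Put $A^\circ=A\cap V_j\cap V_j'$ and $\tilde A^\circ=\tilde A\cap V_j\cap V_j'$. If $a\in A\setminus A^\circ$, then $[x,a]$ meets $\partial_j$ in $T$, or $[x',a]$ meets $\partial_j'$ in $T'$. The bound \eqref{eq:spread} holds in both trees, so
\[
\psi(A\setminus A^\circ)\le16\cdot8\cdot2^{-R/g}\le1/2.
\]
The same holds for $\tilde A$. The statistic $Y_j$ of $(A^\circ,\tilde A^\circ)$ is the same function of the leaf states whether it is defined from $T$ or from $T'$. Let $\epsilon_j$ be the sign in \eqref{eq:witness}. By \eqref{eq:mean},
\[
\epsilon_j(\E_TY_j-\E_{T'}Y_j)\ge\delta_0/4 .
\]

Put $F_j=\epsilon_j\bigl([Y_j]_H-\tfrac12(\E_TY_j+\E_{T'}Y_j)\bigr)$. It depends only on leaves in $V_j\cap V_j'$. Under $T$, the $F_j$ are therefore independent given $s_\partial$. Lemmas~\ref{lem:cells}, \ref{lem:distant} and~\ref{lem:local} give
\[
\bigl|\E_T\bigl[[Y_j]_H\bigm|s_\partial\bigr]-\E_TY_j\bigr|\le2\kappa^{-16}\eps_1+\delta_0/32+2\eps_1=\delta_0/16 .
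\]
Thus $\E_T[F_j\mid s_\partial]\ge\delta_0/16$. In the same way, under $T'$ the $F_j$ are independent given $s_{\partial'}$, with conditional means at most $-\delta_0/16$.

Let $S=\zeta\sum_{j\text{ good}}F_j$ with $\zeta=\delta_0/(16H^2)$. Lemma~\ref{lem:hoeffding}, applied conditionally, bounds both $\E_Te^{-S}$ and $\E_{T'}e^S$ by
\[
\exp\Bigl(-\frac m2\cdot\frac{\delta_0^2}{512H^2}\Bigr).\qedhere
\]
\end{proof}

The next lemma needs neither a grid nor short branches. A \emph{matching} is a set of disjoint pairs of leaves. Put
\[
\chi_{ab}=\mathbf 1\{s_a=s_b\},\qquad U_M=\frac1{|M|}\sum_{\{a,b\}\in M}\chi_{ab}.
\]

\begin{lemma}[Concentration of $U_M$]\label{lem:matching}
For every $\eps\in(0,1)$ there are $c,m_0>0$ such that, for all $T\in\Y_{f,g}$ and all matchings with $|M|\ge m_0$,
\[
P_T\bigl(|U_M-\E_TU_M|>\eps\bigr)\le e^{-c|M|}.
\]
\end{lemma}

\begin{proof}
Let $L=\lceil16/\eps\rceil$, and take $R$ from Lemma~\ref{lem:distant} with error $\eps/4$, $t=0$ and $H=1$. Each pair of $M$ is within distance $2R+2g$ of a bounded number of others. So $M$ splits into at most $J=J(f,g,R)$ classes, within each of which the pairs are at least $2R+2g$ apart. Classes with fewer than $\eps|M|/(4J)$ pairs together contribute at most $\eps/4$ to $|U_M-\E_TU_M|$.

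Apply Lemma~\ref{lem:cells} to any other class, of size $m_1$. At most $\eps m_1/4$ of its pairs have $|\partial_j|>L$. For each remaining pair, conditioning on $s_\partial$ moves the mean of $\chi_{ab}$ by at most $\eps/4$. So it moves the mean of the class average by at most $\eps/2$. By conditional independence, the class average is within $\eps/4$ of its conditional mean except with probability $2e^{-\eps^2m_1/8}$. The total failure probability is at most $2Je^{-\eps^3|M|/(32J)}$.
\end{proof}

\section{Learning the clustering rule from data}\label{sec:cluster}

In this section we are under the hypotheses of Theorem~\ref{thm:cluster}, and constants may depend on $\mn$ and $\delta$. Write $\mu_\theta(M)=\E_{T_\theta}U_M$ and $\delta_1=\delta\min_x\pi_x$.

\begin{lemma}[Separating matchings]\label{lem:sepmatch}
There is a constant $J$ such that, for all $\theta\ne\theta'$, some matching $M$ of size $m'=\lfloor m/(4J)\rfloor$ has $|\mu_\theta(M)-\mu_{\theta'}(M)|\ge\delta_1$.
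\end{lemma}

\begin{proof}
Let $z_j$ be an orthonormal eigenbasis of $Q$ in $L^2(\pi)$, with eigenvalues $\lambda_j\le0$. Then
\[
\E_T\chi_{ab}=\sum_je^{\lambda_jd(a,b)}\sum_x\pi_x^2z_j(x)^2.
\]
Every term is nonincreasing in $d(a,b)$, and a term with $\lambda_j=-1$ has coefficient at least $\min_x\pi_x$. So on a discordant pair the two means of $\chi_{ab}$ differ by at least $\delta_1$. For at least $m/2$ of these pairs the difference has the same sign. A discordant pair is at distance at most $\ln(1/\delta)$ in one of the two trees, so each leaf is in at most $J$ of them, for a constant $J$. Choose $M$ greedily.
\end{proof}

\subsection{Clustering algorithm}

Let $\omega=\mn^2\delta_1^2/8$, let $\eps>0$ be a small constant, and let $k=\lceil C\ln n\rceil$. For $S\subseteq[k]$, write $\Cov_S$ and $\Var_S$ for the covariance and variance at a uniformly chosen site of $S$. Run the following procedure on $S=[k]$.
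\begin{enumerate}
\item[(1)] (\emph{Choosing a statistic}) Maximize $\Cov_S(\chi_{ab},U_M)$ over pairs $\{a,b\}$ and matchings $M$ of size $m'$. If the maximum is less than $\omega$, declare $S$ a class and stop.
\item[(2)] (\emph{Choosing a threshold}) Find a multiple $\tau$ of $\eps$ such that fewer than $\mn k/4$ sites of $S$ have $|U_M-\tau|\le3\eps$, and each of
\[
S_-=\{i\in S:U_M(s^i)\le\tau\},\qquad S_+=\{i\in S:U_M(s^i)>\tau\}
\]
has more than $\mn k/4$ sites. If there is none, report failure.
\item[(3)] (\emph{Recursion}) Record $(M,\tau)$ and run the procedure on $S_-$ and on $S_+$.
\end{enumerate}
The recorded comparisons form a decision tree, which is the rule $\Gamma$. There are $O(1)$ calls. For each pair $\{a,b\}$, step (1) asks for a maximum weight matching of prescribed size. Adding $n-2m'$ dummy vertices turns this into a weighted perfect matching problem, solvable in time $O(n^3)$ \cite{Law76}. The total time is $O(n^5)$.

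\subsection{Analysis of the clustering algorithm}

Call site $i$ \emph{$M$-typical} if $|U_M(s^i)-\mu_{N_i}(M)|\le\eps$.

\begin{lemma}[Uniform accuracy]\label{lem:uniform}
For each $\eps$, if $C$ is large enough, the following holds with probability at least $1-1/n$. We have $|K_\theta|\ge\mn k/2$ for all $\theta$, and for every matching $M$ of size $m'$ all but at most $\eps k$ sites are $M$-typical.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:hoeffding} and~\ref{lem:matching}, the failure probability is at most
\[
\mn^{-1}e^{-\mn k/8}+n^{2m'}2^ke^{-cm'\eps k}.
\]
Since $m\ge C$ and $k\ge C\ln n$, for large $C$ each of $n^{2m'}$ and $2^k$ is at most $e^{cm'\eps k/3}$. The second term is then at most $n^{-2m'}$, and the first is at most $n^{-2}$.
\end{proof}

\begin{lemma}[Correct splitting]\label{lem:split}
Let $\eps$ be small enough, and suppose that the event of Lemma~\ref{lem:uniform} holds. Then $\Gamma$ has $\Theta$ classes. They can be numbered so that $\Gamma(s)=\theta$ whenever $|U_M(s)-\mu_\theta(M)|\le\eps$ for all recorded matchings $M$.
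\end{lemma}

\begin{proof}
For $I\subseteq[\Theta]$ put $K_I=\bigcup_{\theta\in I}K_\theta$. We attach to each call at depth $h$ a nonempty set $I$ such that
\[
|I|\le\Theta-h\qquad\text{and}\qquad|S\,\triangle\,K_I|\le h\eps k.
\]
The first call has $I=[\Theta]$. Consider a call with these properties. Since $h+1\le\Theta\le1/\mn$, for each $M$ all but at most $\eps k/\mn$ sites of $S\cup K_I$ are $M$-typical members of $S\cap K_I$.

Put $\bar U_M(i)=\mu_{N_i}(M)$. All variables involved lie in $[0,1]$, and $|K_I|\ge\mn k/2$. So, uniformly in $\{a,b\}$ and $M$,
\[
\Cov_S(\chi_{ab},U_M)=\Cov_{K_I}(\chi_{ab},\bar U_M)+O(\eps),\qquad
\Var_S(U_M)=\Var_{K_I}(\bar U_M)+O(\eps).
\]
Choose $\eps$ so that these errors are at most $\omega/2$, and so that $\eps<\mn^2/4$ and $20\eps<\omega\mn$. Let $w(M)=\max_{\theta,\theta'\in I}|\mu_\theta(M)-\mu_{\theta'}(M)|$. Each component of $I$ occupies at least a fraction $\mn/2$ of $K_I$. Therefore
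\begin{equation}\label{eq:cov}
\Cov_S(\chi_{ab},U_M)\le w(M)+\frac\omega2,\qquad\Var_S(U_M)\ge\frac{\mn^2}4w(M)^2-\frac\omega2.
\end{equation}

If $|I|=1$, the first inequality shows that the call stops. Suppose that $|I|\ge2$. Lemma~\ref{lem:sepmatch} and \eqref{eq:cov} give a matching with $\Var_S(U_M)\ge\omega$. This variance is the average of $\Cov_S(\chi_{ab},U_M)$ over $\{a,b\}\in M$, so the call does not stop. By \eqref{eq:cov}, the matching chosen in step (1) has $w(M)\ge\omega/2$. Two consecutive values among the means $\mu_\theta(M)$, $\theta\in I$, thus differ by at least $\omega\mn/2>10\eps$.

Fewer than $\mn k/4$ sites of $S$ fail to be $M$-typical members of $K_I$, and each $\theta\in I$ has more than $\mn k/4$ sites in $S$ that are $M$-typical. It follows that a multiple of $\eps$ nearest to the middle of the gap is acceptable in step (2). It also follows that every acceptable $\tau$ is more than $2\eps$ away from each of the means, and has means on both sides. Split $I$ into $I_-$ and $I_+$ accordingly. A site in $S_\pm\,\triangle\,K_{I_\pm}$ lies in $S\,\triangle\,K_I$ or is not $M$-typical. This completes the induction.

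The calls that stop therefore correspond to the singletons $\{\theta\}$. On the route to $\{\theta\}$, each threshold is more than $2\eps$ away from $\mu_\theta(M)$. This gives the last claim.
\end{proof}

\section{Tree reconstruction}

We now assume that $g<g^*$ and work in $\Y_{f,g,\Delta}$. No constant in this section depends on $\mn$. Put $\Lambda=\ln(n/\mn)$.

\subsection{Listing candidates}

Logarithmic reconstruction of a single tree is due to \cite{DMR11,Roc10}. We need a version that returns the branch lengths and has an explicit error bound. Lemma~\ref{lem:glue} gives a short proof of it.

\begin{lemma}[A single tree]\label{lem:single}
There are a constant $C$ and a deterministic polynomial-time algorithm that, given $k$ independent sites from any $T\in\Y_{f,g,\Delta}$, outputs $T$ except with probability $n^Ce^{-k/C}$.
\end{lemma}

\begin{proof}
A \emph{piece} is a rooted binary tree on a subset $B$ of $X$, with edge lengths in $\Delta\mathbb Z\cap(0,g]$. It is \emph{correct} if its leaf distances are those of $T$. In that case it is isometric to $T[B]$, the set $B$ is thick, and the root is an anchor. A \emph{join} of two pieces with disjoint leaf sets attaches their roots to a new root by edges of lengths $\ell_1,\ell_2\in\Delta\mathbb Z\cap(0,g]$. A join of correct pieces is correct exactly when $\ex\equiv\ell$, where $\ell=\ell_1+\ell_2$.

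\emph{Testing a join.} Take $H$ from Lemma~\ref{lem:local} with $\eps=\delta_0/8$. For each of the at most four pairs of sides $A,\tilde A$, the statistic $Y$ of $(A,\tilde A)$ can be computed from the pieces. Accept the join if all the sample averages of $[Y]_H$ are within $\delta_0/2$ of $e^{-\ell}$. Suppose that both pieces are correct. If the join is correct, \eqref{eq:mean} gives $\E Y=e^{-\ell}$ for every pair of sides. If not, Lemma~\ref{lem:glue} gives a pair with $|\E Y-e^{-\ell}|\ge\delta_0$. Truncation moves the means by at most $\delta_0/4$. So the test errs with probability at most $8e^{-ck}$.

\emph{The algorithm.} The \emph{key} of a piece with at least two leaves is $(a,b,t)$, where $a<b$ are the least labels on the two sides of the root and $t$ is the distance from the root to $a$. There are $O(n^3)$ keys. Start with a table of the $n$ singletons. In each of $n$ rounds, test all joins of table entries and add the accepted ones. Then keep, for each key, only one piece with the most leaves, breaking ties by a fixed rule. At the end, output a piece with leaf set $X$, if there is one, with its root suppressed.

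Consider the ideal run, in which every test is answered correctly. All of its pieces are correct. Root $T$ as in Section~\ref{sec:comb}, and consider the full subtree below an internal vertex $u$, with key $(a,b,t)$. Any correct piece with this key is rooted at the point of $[a,b]$ at distance $t$ from $a$, which is $u$. Its two sides lie in the components of $T\setminus\{u\}$ that contain $a$ and $b$. So it is contained in the full subtree, which is therefore never discarded. By induction on height, every full subtree enters the table, and the output is $T$.

The ideal run depends only on $T$ and makes $n^{O(1)}$ tests. The actual run coincides with it unless one of those tests errs.
\end{proof}

\begin{lemma}[Candidate list]\label{lem:list}
There is a constant $C_1$ with the following property. From $O(\Lambda/\mn)$ sites of a mixture satisfying Assumptions~\ref{as:basic} and~\ref{as:ks}, one can compute a list $\cL\subseteq\Y_{f,g,\Delta}$ such that
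\begin{equation}\label{eq:list}
|\cL|\le\exp\bigl(C_1\Lambda\ln(1/\mn)\bigr)
\end{equation}
and $\TT\subseteq\cL$ except with probability $2e^{-3\Lambda}$.
\end{lemma}

\begin{proof}
Choose an integer $k_0$ with $16\Lambda\le k_0=O(\Lambda)$ for which the error in Lemma~\ref{lem:single} is at most $e^{-4\Lambda}$. Take $\lceil2k_0/\mn\rceil$ sites, run that algorithm on every subset of size $k_0$, and list the outputs that lie in $\Y_{f,g,\Delta}$. There are at most $(3e/\mn)^{k_0}$ subsets. Except with probability $\Theta e^{-k_0/4}\le e^{-3\Lambda}$, every $K_\theta$ has at least $k_0$ sites. Given the labels, the first $k_0$ sites of $K_\theta$ are independent samples from $T_\theta$. They yield $T_\theta$ except with probability $e^{-4\Lambda}$, and $\Theta\le e^\Lambda$.
\end{proof}

\subsection{Selecting the components}

With $C_0$ from Lemma~\ref{lem:rho} and $c_0$ from Lemma~\ref{lem:test}, put
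\[
C_2=\max(C_0+1,C_1),\qquad C_3=C_2+4,\qquad C_4=32C_3/c_0,\qquad k=\lceil C_4\Lambda/\mn\rceil.
\]
Next let
\[
D=\lceil C_5\ln(1/\mn)\rceil,\qquad\eta=e^{-c_0D/2},\qquad\beta=2C_3D\Lambda.
\]
Since $\mn\le1/2$, we can choose the constant $C_5\ge1$ so large that
\begin{equation}\label{eq:eta}
\eta\le\frac{\mn}{2C_4}\qquad\text{and}\qquad e^{-3c_0/4}+2e^{-c_0D/4}\le1.
\end{equation}
Using $k$ new sites, we proceed as follows.
\begin{enumerate}
\item[(1)] (\emph{Admissible sets}) Enumerate the nonempty sets $\cS\subseteq\cL$ with at most $1/\mn$ members, all at pairwise $\rho$-distance greater than $2D$.
\item[(2)] (\emph{Penalized likelihood}) Output one that maximizes
\[
\Phi(\cS)=\frac12\sum_{i=1}^k\max_{T\in\cS}\ln P_T(s^i)-\beta|\cS|.
\]
\end{enumerate}

\begin{lemma}[Selection]\label{lem:select}
Suppose that the trees of $\TT$ are at pairwise distance greater than $2D$, and fix a list $\cL\supseteq\TT$ satisfying \eqref{eq:list}. Except with probability $5e^{-3\Lambda}$, the set $\TT$ is the unique maximizer of $\Phi$.
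\end{lemma}

\begin{proof}
Except with probability $\Theta e^{-\mn k/8}\le e^{-3\Lambda}$, we have $|K_\theta|\ge C_4\Lambda/2$ for all $\theta$. Condition on labels with this property. For $i\in K_\theta$ put
\[
W_i(T)=\sqrt{P_T(s^i)/P_{T_\theta}(s^i)}.
\]
For the function $S$ that Lemma~\ref{lem:test} attaches to $T$ and $T_\theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:aff}
\E W_i(T)=\Aff(T,T_\theta)\le\bigl(\E_Te^{-S}\cdot\E_{T_\theta}e^{S}\bigr)^{1/2}\le e^{-c_0\rho(T,T_\theta)}.
\end{equation}
Call the trees of $\cL\setminus\TT$ \emph{false}. The \emph{level} of a false tree is
\[
j(T)=\min\bigl(D,\min_\theta\rho(T,T_\theta)\bigr)\ge1.
\]
There are at most $e^{C_2j\Lambda}$ false trees of level $j$. For $j<D$ this follows from Lemma~\ref{lem:rho}, and for $j=D$ from \eqref{eq:list}.

\emph{Gains on distant components.} For a false tree let
\[
\Gain(T)=\sum_{i:\ \rho(T,T_{N_i})>D}\ln\bigl(1+W_i(T)/\eta\bigr).
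\]
In this sum $\E W_i(T)\le\eta^2$. So $\E e^{\Gain(T)}\le(1+\eta)^k\le e^\Lambda$, by \eqref{eq:eta}. By Markov's inequality,
\begin{equation}\label{eq:gain}
\Gain(T)\le C_3\,j(T)\Lambda\qquad\text{for all false }T,
\end{equation}
except with probability $\sum_{j\ge1}e^{(C_2-C_3)j\Lambda+\Lambda}\le2e^{-3\Lambda}$.

\emph{Losses on an omitted component.} For $T\in\cL$ with $1\le\rho(T,T_\theta)=j\le D$, let
\[
\Fit_\theta(T)=\sum_{i\in K_\theta}\ln\Bigl(W_i(T)+\eta+\sum_{\theta'\ne\theta}W_i(T_{\theta'})\Bigr).
\]
Such a tree is false and has level $j$, and it determines $\theta$, by the triangle inequality. We also allow a symbol $*$ in place of $T$, with $W_i(*)=0$ and $j=D$. By \eqref{eq:aff} and \eqref{eq:eta}, the argument of each logarithm has mean at most
\[
e^{-c_0j}+\eta+\Theta\eta^4\le e^{-c_0j}+2\eta\le e^{-c_0j/4}.
\]
Hence $\E e^{\Fit_\theta(T)}\le e^{-c_0jC_4\Lambda/8}=e^{-4C_3j\Lambda}$. By Markov's inequality again,
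\begin{equation}\label{eq:fit}
\Fit_\theta(T)\le-3C_3\,j(T)\Lambda\quad\text{and}\quad\Fit_\theta(*)\le-3C_3D\Lambda\qquad\text{for all such }\theta,T,
\end{equation}
except with probability $\sum_{j\ge1}e^{-4j\Lambda}+\Theta e^{-C_3D\Lambda}\le2e^{-3\Lambda}$.

\emph{Comparison.} Assume \eqref{eq:gain} and \eqref{eq:fit}. The set $\TT$ is admissible. Let $\cS\ne\TT$ be another admissible set. For each $\theta$, at most one member of $\cS$ is within distance $D$ of $T_\theta$. Call it $T^\theta$, and put $T^\theta=*$ if there is none. No tree serves for two values of $\theta$.

For $i\in K_\theta$ let $b_i=\max_{\theta'}W_i(T_{\theta'})\ge1$, and let
\[
a_i=\begin{cases}b_i&\text{if }T_\theta\in\cS,\\[2pt]
W_i(T^\theta)+\eta+\sum_{\theta'\ne\theta}W_i(T_{\theta'})&\text{if }T_\theta\notin\cS.\end{cases}
\]
Then $a_i\ge\eta$. Also $a_i\ge W_i(T)$ for every $T\in\cS$ that is true or within distance $D$ of $T_\theta$. Consequently
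\[
\max_{T\in\cS}W_i(T)\le a_i\prod_{T\in\cS\setminus\TT:\ \rho(T,T_\theta)>D}\bigl(1+W_i(T)/\eta\bigr).
\]
Divide by $b_i$, take logarithms and sum over $i$. Adding the penalties, we obtain
\[
\Phi(\cS)-\Phi(\TT)\le\sum_{\theta:\ T_\theta\notin\cS}\bigl(\Fit_\theta(T^\theta)+\beta\bigr)+\sum_{T\in\cS\setminus\TT}\bigl(\Gain(T)-\beta\bigr).
\]
We group the terms. An omitted component with $T^\theta\ne*$, taken together with the false tree $T^\theta$, contributes at most $-2C_3\,j(T^\theta)\Lambda$. An omitted component with $T^\theta=*$ contributes at most $-3C_3D\Lambda+\beta<0$. Any remaining false tree contributes at most $C_3D\Lambda-\beta<0$. There is at least one group, so $\Phi(\cS)<\Phi(\TT)$.
\end{proof}

\section{Proof of main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C$ so large that \eqref{eq:sep} implies separation greater than $2D$, and that $C\Lambda/\mn$ sites are enough to apply Lemmas~\ref{lem:list} and~\ref{lem:select} to disjoint samples. The output is $\TT$ except with probability $7e^{-3\Lambda}\le1/n$.

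Each likelihood is computed in time $O(n)$ by summing out the internal states from the leaves up. Whether $\rho(T,T')\le2D$ is decided in time $n^{O(D)}$ by trying all sets of at most $2D$ edges of $T$. There are at most $(|\cL|+1)^{1/\mn}$ admissible sets. The total time is $(n/\mn)^{O(\mn^{-1}\ln(1/\mn))}$, which is polynomial in $n$ for fixed $\mn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $w\in[f,g]$ be a multiple of $\Delta$. We use phylogenies with all edge lengths equal to $w$. Recall that there are $(2N-5)!!=N^{N-o(N)}$ binary topologies on $N$ leaves \cite{SS03}.

(1) Let $N$ be the largest integer with $2(r^{N+1}+1)\le1/\mn$. For small $\mn$ it is large and of order $\ln(1/\mn)$. Also $N+2\le n$. Fix a binary tree whose leaves are $N+1,\dots,n$ and one more vertex $u$. For each unrooted topology on $[N]$, choose one rooted version and attach it with its root at $u$.

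Restricting these phylogenies to $[N]$ gives distinct $N$-leaf trees in $\Y_{w,2w,w}$, and restriction does not increase $\rho$. Let $C_0$ be the constant of Lemma~\ref{lem:rho} for that class. Choosing greedily, we find at least $(2N-5)!!/N^{N/2}$ of the phylogenies at pairwise distance greater than $N/(2C_0)$. For large $N$ we can keep $\Theta=r^{N+1}+1$ of them, say $T_1,\dots,T_\Theta$.

By the Markov property at $u$, every $P_{T_\theta}$ is a linear combination of the $r^{N+1}$ functions
\[
s\longmapsto\mathbf 1\{s_{[N]}=y\}\,p(x,s_{X\setminus[N]}),\qquad x\in[r],\ y\in[r]^N.
\]
Here $p$ is the joint law of the states at $u$ and $X\setminus[N]$, which does not depend on $\theta$. So there is a nontrivial relation $\sum_\theta\alpha_\theta P_{T_\theta}=0$. Summing over $s$ shows that $\sum_\theta\alpha_\theta=0$. After scaling and renumbering, $\alpha_1=\max_\theta|\alpha_\theta|=1$. The probability vectors
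\[
\frac{(1,2,\dots,2)}{2\Theta-1}\qquad\text{and}\qquad\frac{(0,\,2-\alpha_2,\dots,2-\alpha_\Theta)}{2\Theta-1}
\]
then give the same site distribution. Their nonzero entries are at least $1/(2\Theta)\ge\mn$. Only the first mixture contains the topology of $T_1$.

(2) Fix $T_0$. By Lemma~\ref{lem:rho}, at most $n^{O(\ln n)}$ trees are within distance $C\ln(1/\mn)\le C\ln n$ of it. For large $n$, at least $n^{n/2}$ topologies remain. Choose $T$ uniformly among them and sample from $(1-\mn)P_{T_0}+\mn P_T$. Reveal $T_0$ and all the labels.

Condition on the labels, the sites from $T_0$ and the randomness of the method. If $j$ sites come from $T$, at most $r^{nj}$ outputs are possible, so the conditional probability of success is at most $r^{nj}n^{-n/2}$. By Markov's inequality, $j\le4\mn k$ with probability at least $3/4$. If $k\le\ln n/(16\mn\ln r)$, the probability of success is thus at most $1/4+n^{-n/4}<1/2$. Finally, $\ln n\ge\frac12\ln(n/\mn)$.
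\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
The bound on $\Aff$ follows from Lemma~\ref{lem:test} and the Cauchy--Schwarz inequality, as in \eqref{eq:aff}. Moreover $1-\|P_T-P_{T'}\|_{\rm TV}=\sum_s\min(P_T(s),P_{T'}(s))\le\Aff(T,T')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Choose $\eps$ as in Lemma~\ref{lem:split}, and then $C$ as in Lemma~\ref{lem:uniform}. On the event of that lemma, $\Gamma$ has $\Theta$ classes and uses $\Theta-1$ matchings of size $m'$. Lemmas~\ref{lem:matching} and~\ref{lem:split} give $P_{T_\theta}(\Gamma\ne\theta)\le\Theta e^{-cm'}$. Since $m'=\lfloor m/(4J)\rfloor$ and $m\ge C$, the stated bound follows after adjusting the constants.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}]
Let $\delta=e^{-4g}(1-e^{-1})$. Let $A_n$ consist of the mixtures in which every two components have at least $n/8$ pairs that are $\delta$-discordant.

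A tree in $\Y_{f,g}$ has at least $n/4$ and at most $O(n)$ pairs of leaves at distance at most $4g$ \cite[Lemma 3.6]{MR12}. Consider these pairs for $T_\theta$, and relabel $T_{\theta'}$ uniformly at random, which preserves a permutation-invariant law. Each pair is then at distance at most $4g+1$ in $T_{\theta'}$ with probability $O(1/n)$. By Markov's inequality, this happens to more than $n/8$ of them with probability $O(1/n)$. All the others are $\delta$-discordant. A union bound over $\theta,\theta'$ proves (1).

For (2), compute $\Gamma$ from Theorem~\ref{thm:cluster} with $m=\lfloor n/8\rfloor$, and apply it to $\lceil(2k_0+8\ln n)/\mn\rceil$ new sites. Except with probability $O(1/n)$, all of these are classified correctly and every component contributes at least $k_0$ of them. Run the given algorithm on the first $k_0$ sites of each class. On that event these are the first $k_0$ sites of each $K_\theta$. Given the labels alone, the latter are independent samples from $T_\theta$, so the calls add at most $\Theta\gamma$ to the failure probability.
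\end{proof}

\section{Concluding remarks}

Three questions remain open after this work.
\begin{itemize}
\item Theorem~\ref{thm:main} assumes a grid. We use it to obtain the gap $\delta_0$, to count the trees in a $\rho$-ball, and to place the exact components in a finite list. We do not know whether the same bounds hold for mixtures with continuous branch lengths, with separation measured in TBR moves.
\item The sequence length in Theorem~\ref{thm:main} is uniform in $\mn$, but the exponent of the running time grows as $\mn$ decreases. Can the optimal sequence length and separation be reached in time polynomial in both $n$ and $1/\mn$?
\item Theorems~\ref{thm:main} and~\ref{thm:lower} place the identifiability threshold at separation of order $\ln(1/\mn)$. We have not determined the constant, nor whether identifiability and optimal sequence length set in at the same constant.
\end{itemize}

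\begin{thebibliography}{99}\small

\bibitem{AS01} B. L. Allen and M. Steel. Subtree transfer operations and their induced metrics on evolutionary trees. \emph{Ann. Comb.} 5 (2001).

\bibitem{APRS11} E. S. Allman, S. Petrovi\'c, J. A. Rhodes and S. Sullivant. Identifiability of two-tree mixtures for group-based models. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 8 (2011).

\bibitem{AHHK12} A. Anandkumar, D. Hsu, F. Huang and S. M. Kakade. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697 (2012).

\bibitem{ABHLMP20} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} 67 (2020).

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{DMR11} C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: A proof of Steel's conjecture. \emph{Probab. Theory Related Fields} 149 (2011).

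\bibitem{ESSW99} P. L. Erd\H{o}s, M. A. Steel, L. A. Sz\'ekely and T. J. Warnow. A few logs suffice to build (almost) all trees. Part I, \emph{Random Structures Algorithms} 14 (1999); Part II, \emph{Theoret. Comput. Sci.} 221 (1999).

\bibitem{EKPS00} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000).

\bibitem{KS25} B. Kagy and S. Sullivant. Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832 (2025).

\bibitem{Law76} E. L. Lawler. \emph{Combinatorial Optimization: Networks and Matroids}. Holt, Rinehart and Winston, 1976.

\bibitem{MMS08} F. A. Matsen, E. Mossel and M. Steel. Mixed-up trees: The structure of phylogenetic mixtures. \emph{Bull. Math. Biol.} 70 (2008).

\bibitem{MS07} F. A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. \emph{Syst. Biol.} 56 (2007).

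\bibitem{MHR13} R. Mihaescu, C. Hill and S. Rao. Fast phylogeny reconstruction through learning of ancestral sequences. \emph{Algorithmica} 66 (2013).

\bibitem{Mos04} E. Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356 (2004).

\bibitem{MP03} E. Mossel and Y. Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13 (2003).

\bibitem{MR12} E. Mossel and S. Roch. Phylogenetic mixtures: Concentration of measure in the large-tree limit. \emph{Ann. Appl. Probab.} 22 (2012), 2429--2459.

\bibitem{MR13} E. Mossel and S. Roch. Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies. \emph{J. Math. Biol.} 67 (2013).

\bibitem{RV17} O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. \emph{Proc. FOCS} (2017).

\bibitem{RS12} J. A. Rhodes and S. Sullivant. Identifiability of large phylogenetic mixture models. \emph{Bull. Math. Biol.} 74 (2012).

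\bibitem{Roc10} S. Roch. Toward extracting all phylogenetic information from matrices of evolutionary distances. \emph{Science} 327 (2010). Proofs in: Phase transition in distance-based phylogeny reconstruction, arXiv:1108.5781.

\bibitem{RS17} S. Roch and A. Sly. Phase transition in the sample complexity of likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields} 169 (2017).

\bibitem{SS03} C. Semple and M. Steel. \emph{Phylogenetics}. Oxford Univ. Press, 2003.

\bibitem{SS06} M. A. Steel and L. A. Sz\'ekely. On the variational distance of two trees. \emph{Ann. Appl. Probab.} 16 (2006).

\bibitem{SSH94} M. A. Steel, L. A. Sz\'ekely and M. D. Hendy. Reconstructing trees when sequence sites evolve at variable rates. \emph{J. Comput. Biol.} 1 (1994).

\bibitem{SV07} D. \v{S}tefankovi\v{c} and E. Vigoda. Phylogeny of mixture models: Robustness of maximum likelihood and non-identifiable distributions. \emph{J. Comput. Biol.} 14 (2007).

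\end{thebibliography}
\end{document}
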